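# HISTORICAL CHOICES AND LATENT CONSIDERATION SETS IN NORMAL AND LOGNORMAL MIXED LOGIT: A SHARP THRESHOLD FOR GENERIC IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the consideration set is latent but stable, two or three choices per individual suffice to estimate a Logit model, however large the universal set. This article determines how many are needed when tastes vary across individuals. The setting is a panel Mixed Logit with $J$ alternatives, at least one nonzero fixed coefficient, and normal or lognormal random coefficients. Individuals belong to finitely many cohorts. Each cohort has its own attributes and its own unrestricted distribution of consideration sets of size at most $K$, drawn independently of tastes. Generic identification is shown to be decided by a count. If there are no more possible choice histories than possible sets, then, for almost all attributes and every full-support distribution of sets, all nearby taste parameters fit the data exactly. If there are more histories than sets, and more cohorts than taste parameters, then, for almost all attributes and set distributions, tastes and set distributions are globally identified and can be estimated at rate $\sqrt N$. For $K=J$, the threshold is $\lceil J/\log_2J\rceil$ choices when attributes change at every instance, and asymptotically about $0.294J$ when they are constant. With changing attributes, the impossibility extends to every taste distribution with finite moments and infinite support.

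## 1. INTRODUCTION

Smartcard and scanner records show what a person chose on many occasions, but not what she considered. Every recorded choice belongs to her consideration set, so it is natural to let the record stand in for the set. Guevara (2026) justifies this practice for the Logit model when attributes are constant and the number of historical choices grows without bound. He asks what can be done with a history of fixed length, with changing attributes, and beyond Logit. This article addresses the three questions together for the Mixed Logit model (McFadden and Train, 2000).

A first approach to latent sets is to condition them away. It builds on McFadden (1978) and Chamberlain (1980), and is developed by Crawford et al. (2021, corrected in 2022). It works with very short histories, but relies on the independence of irrelevant alternatives (IIA). Sampling of alternatives from a known set has been extended to Logit mixtures (Guevara and Ben-Akiva, 2013), which suggests that a correction for latent sets might also exist.

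A second approach estimates the distribution of sets (Manski, 1977). Aguiar and Kashaev (2025) identify an unrestricted distribution, together with nonparametric choice probabilities, from $2J+1$ choices that are independent given the set. They note that their rank condition requires at least as many choice sequences as sets. Persistent random coefficients violate their independence assumption. Chib and Shimizu (2025) estimate a model with both latent sets and normal random effects. They prove consistency for its parameters only without the random effects, and leave open the panel length needed with them.

A third approach restricts how attributes affect consideration (Abaluck and Adams-Prassl, 2021), or settles for bounds (Barseghyan et al., 2021).

This article shows that, for normal and lognormal Mixed Logit with a nonzero fixed coefficient and generic attributes, the first approach offers no shortcut over the second. Suppose that sets are independent of tastes and that each of finitely many cohorts has its own full-support distribution of sets. As long as histories do not outnumber sets, tastes are not even locally identified, so no correction can deliver consistency. As soon as they do, and given enough cohorts, tastes and the whole distribution of sets are generically identified. The threshold is exact for every $J$, every bound on set size, and every pattern of attribute changes.

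The main step is to prove that the matrix of history probabilities, with one column per set, has the largest rank its dimensions allow. If its nonzero entries were free parameters, this would be a matching problem, as in Kops et al. (2026). In a Mixed Logit, all the columns are generated by the same few attributes, and the matching criterion can fail: it does for Logit and for latent class Logit. The new argument shows that continuous taste variation gives each column a singularity that the other columns cannot reproduce.

## 2. ESTABLISHING THE REQUIRED NUMBER OF HISTORICAL CHOICES

### 2.1 Problem Set-up and Notation

Let $\Omega=\{1,\dots,J\}$ and fix $2\le K\le J$. A set $C\subseteq\Omega$ is *admissible* if $1\le|C|\le K$. Individual $n$ makes $T=R+1$ choices from a latent admissible set $C_n$.

The $T$ instances are grouped into *spells* $b=1,\dots,B$ of lengths $T_b$, within which attributes do not change. The case $B=1$ is the homogeneity assumption of Guevara (2026) and is called *constant attributes*. The case $B=T$ is called *changing attributes*. In an instance $r$ of spell $b$, utility is given by Eq. (1),

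$$U_{jnr}=x_{jb}^\top\alpha+z_{jb}^\top\beta_n+\varepsilon_{jnr},\tag{1}$$

where $\alpha$ is fixed and $\beta_n\in\mathbb R^d$ is drawn once from a distribution $F$. The array $X=(x_{jb},z_{jb})$ is the *design*.

Individuals belong to observed cohorts $g=1,\dots,G$, such as origin–destination pairs or stores, each with a positive population share. Cohort $g$ has an observed design $X_g$ and an unknown distribution $\pi_g$ over admissible sets. No restriction links $\pi_g$ to $X_g$ or to other cohorts. The assumptions are the following.

*(A1) Mixed Logit. The $N$ individuals are sampled independently. Within a cohort, $C_n$, $\beta_n$ and the errors are mutually independent, and the errors are i.i.d. standard Extreme Value I. The vector $\alpha\ne0$ and the distribution $F$ are common to all cohorts.*

*(A2) Normal or lognormal tastes. Each component of $\beta_n$ has a known form $\xi_l$, $e^{\xi_l}$ or $-e^{\xi_l}$, where $\xi\sim\mathrm{Normal}(\mu,\Sigma)$ with $\Sigma$ positive definite. The parameter $\theta=(\alpha,\mu,\Sigma)$ ranges over the resulting open set $\Theta\subset\mathbb R^q$.*

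Some results use instead:

*(A2′) Arbitrary tastes. Attributes are changing, $F$ has infinite support and finite moments of all orders, and $\theta=(\alpha,F)$.*

Under (A2), $(\mu,\Sigma)$ is a smooth function of the first two moments of $\beta_n$. This follows from $Ee^{\xi_l}=e^{\mu_l+\Sigma_{ll}/2}$, $Ee^{\xi_i+\xi_l}=e^{\Sigma_{il}}Ee^{\xi_i}Ee^{\xi_l}$ and $\mathrm{Cov}(\xi_i,e^{\xi_l})=\Sigma_{il}Ee^{\xi_l}$.

A *history* $m=(m_{jb})$ records how often each alternative was chosen in each spell. The order within a spell carries no information. The *support* $D(m)$ is the set of alternatives chosen at least once, that is, Guevara's practical consideration set. History $m$ *fits* $C$ if $D(m)\subseteq C$. In that case its probability is

$$Q_\theta(m\mid C)=c_m\int\prod_{b}\prod_{j\in C}p_{jb}^{\,m_{jb}}\,dF(\beta),\qquad p_{jb}=\frac{e^{x_{jb}^\top\alpha+z_{jb}^\top\beta}}{\sum_{l\in C}e^{x_{lb}^\top\alpha+z_{lb}^\top\beta}},\tag{2}$$

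where $c_m$ is a product of multinomial coefficients. Otherwise $Q_\theta(m\mid C)=0$.

Let $M_\theta(X)$ be the matrix with entries $Q_\theta(m\mid C)$. The distribution of histories in cohort $g$ is $M_\theta(X_g)\pi_g$. The numbers of rows and columns are

$$H=\prod_{b=1}^B\binom{J+T_b-1}{T_b},\qquad S=\sum_{k=1}^K\binom Jk.\tag{3}$$

"Almost every" refers to Lebesgue measure on designs and on the simplex. The main result is the following.

***Proposition 1: The Threshold for Consistent Estimation***

*Assume (A1) and (A2), and let $\theta^\ast\in\Theta$ be the true parameter.*

*(a) Let $H\le S$. For almost every $(X_1,\dots,X_G)$ and all $\pi_1,\dots,\pi_G$ with positive entries, every $\theta$ in some neighborhood of $\theta^\ast$ generates exactly the true distribution of the data when combined with suitable set distributions. Hence no estimator of $\theta$ is consistent throughout the model.*

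*(b) Let $H>S$ and $G\ge q+1$. For almost every $(X_g,\pi_g)_{g\le G}$, no other value of $(\theta,\pi_1,\dots,\pi_G)$ generates the true distribution of the data. Moreover, the maximum likelihood estimator of all these parameters, with $\theta$ restricted to a compact neighborhood of $\theta^\ast$ of any size, is consistent and $\sqrt N$-asymptotically normal as $N\to\infty$ with $T$ fixed.*

### 2.2 From Sampling Corrections to the Rank of a Matrix

A *consideration-free restriction* is a function of the history that has mean zero under every admissible set and is nonzero at some possible history. It may depend on $X$ and $\theta$. The score of an exactly corrected likelihood is such a function. Every such restriction is a linear dependence among the rows of $M_\theta(X)$, as in functional differencing (Bonhomme, 2012).

In the Logit model, rows with the same support are proportional, because $C$ enters them only through a common factor. Two histories with support $\{1,2\}$ therefore yield a restriction. Such a pair exists for $T=2$ with changing attributes and for $T=3$ with constant attributes, whatever $J$ is. This is why conditioning works.

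Merely curtailing the Logit to $D(m)$ is not exact. With $C=\{1,2\}$ and a constant probability $p$ of choosing 1, the probability that the last choice is 1, given that both alternatives appear, is $(p-p^T)/(1-p^T-(1-p)^T)$. For every $T\ge2$ this differs from $p$ unless $p=1/2$.

The next proposition, proved in the Appendix, says that a continuous mixture has no restrictions beyond those forced by counting, and that the forced ones are informative.

***Proposition 2: Maximal Rank***

*Assume (A1) and either (A2) or (A2′), and fix $\theta$.*

*(a) For almost every $X$, $M_\theta(X)$ has rank $\min(H,S)$.*

*(b) Let $H>S$, and let $u(X)$ be one of the following vectors:*

- *$Q_{\tilde\theta}(\cdot\mid\{1,2\})$, where $\tilde\theta=(\tilde\alpha,\tilde F)$, $\tilde F$ has finite moments of all orders, and $\tilde\theta$ differs from $\theta$ in $\alpha$ or in some moment;*
- *under (A2), the derivative of $Q_\theta(\cdot\mid\{1,2\})$ with respect to $\theta$ in a direction $\delta\ne0$.*

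*Then $[M_\theta(X),u(X)]$ has rank $S+1$ for almost every $X$.*

### 2.3 Proof of Proposition 1

**Part (a).** By Proposition 2, we may assume that each $M_{\theta^\ast}(X_g)$ has full row rank. By continuity, so does $M=M_\theta(X_g)$ for $\theta$ near $\theta^\ast$. Define

$$\tilde\pi_g=\pi_g+M^\top(MM^\top)^{-1}\big(M_{\theta^\ast}(X_g)-M\big)\pi_g.\tag{4}$$

Then $M\tilde\pi_g=M_{\theta^\ast}(X_g)\pi_g$. The columns of both matrices sum to one, so $\tilde\pi_g$ sums to one. Its entries are positive for $\theta$ close to $\theta^\ast$. This proves part (a).

**Part (b): global identification.** The argument is a dimension count in the style of Sontag (2002). Let

$$f(\theta;X,\pi)=\det(Z^\top Z),\qquad Z=[M_\theta(X),\,M_{\theta^\ast}(X)\pi].\tag{5}$$

If $\theta$ can reproduce the data of a cohort $(X,\pi)$, then $f=0$.

Fix $\theta\ne\theta^\ast$ and apply Proposition 2(b) with $\tilde\theta=\theta^\ast$. For almost every $X$, the matrix $M_\theta$ has full column rank, and the vectors $\pi$ with $M_{\theta^\ast}\pi$ in its column space form a proper linear subspace. Thus $f(\theta;X,\pi)\ne0$ for almost every $(X,\pi)$.

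The function $f$ is continuous, and it is real-analytic in $\theta$. Indeed, the Logit probabilities extend holomorphically, with a bound uniform in $\beta$, to complex $\alpha$ with all $|\mathrm{Im}\,x_{jb}^\top\alpha|<\pi/4$. The normal density extends to nearby complex $(\mu,\Sigma)$ with an integrable bound.

Let $Y\subseteq\Theta\setminus\{\theta^\ast\}$ be a connected analytic manifold of dimension $k$, and fix one point of it. For almost every $(X,\pi)$, $f$ is nonzero at that point. Its zeros in $Y$ are then covered by countably many connected analytic manifolds of dimension $k-1$, and there are none if $k=0$. To see this, note that at each zero some partial derivative of $f$ in local coordinates vanishes and has nonzero gradient.

Start from the components of $\Theta\setminus\{\theta^\ast\}$ and add one cohort at a time. Each cohort lowers the dimension by one, so no candidate survives $q+1$ cohorts. The exceptional sets are projections of $\sigma$-compact sets, hence measurable, and Fubini's theorem shows that they are null. Thus $\theta^\ast$ is identified. Each $\pi_g$ is then identified because $M_{\theta^\ast}(X_g)$ has full column rank.

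**Part (b): asymptotic normality.** Let $V_g$ be the linear space of directions $\delta$ such that $\partial_\delta M_{\theta^\ast}(X_i)\pi_i$ lies in the column space of $M_{\theta^\ast}(X_i)$ for all $i\le g$. If $V_g\ne\{0\}$, fix a nonzero element. By Proposition 2(b), almost every next cohort excludes it. Hence $V_q=\{0\}$ almost everywhere.

Together with full column rank, this shows that the Jacobian of the cell probabilities with respect to $(\theta,\pi_1,\dots,\pi_G)$ is injective. The model is a smooth multinomial model. Its true parameter is interior, identified in a compact set, and gives positive probability to every history with $|D(m)|\le K$. Under these conditions maximum likelihood is consistent and $\sqrt N$-asymptotically normal (Birch, 1964). ∎

### 2.4 Arbitrary Taste Distributions

With changing attributes, the threshold does not depend on a parametric form.

***Corollary 1: Only Latent Class Models Escape the Count***

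*Assume (A1), changing attributes, and that the true $F$ has finite moments of all orders.*

*(a) If $F$ has infinite support and $J^T\le S$, Proposition 1(a) holds for all $(\tilde\alpha,\tilde F)$ near $(\alpha,F)$, with the weak topology on distributions.*

*(b) If $F$ has infinite support and $J^T>S$, any countable family of cohorts whose pairs $(X_g,\pi_g)$ are dense in a nonempty open set identifies $\alpha$ and all moments of $F$, among all taste distributions with finite moments.*

*(c) Let $K=J$. There is a single $T$ such that, for every $J$, consideration-free restrictions exist on a set of designs of positive measure, if and only if $F$ has finite support.*

*Proof.* (a) The matrix $M_\theta$ is continuous in $(\alpha,F)$, so Eq. (4) applies.

(b) Let $\tilde\theta$ differ from the true $\theta$ in $\alpha$ or in a moment. By Proposition 2(b), for almost every $X$ the column spaces of $M_\theta$ and $M_{\tilde\theta}$ differ. The first has dimension $S$, so it is not contained in the second. Hence, for almost every $(X,\pi)$, the vector $M_\theta\pi$ lies outside the convex hull of the columns of $M_{\tilde\theta}$. This condition is open in $(X,\pi)$, so some cohort satisfies it.

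(c) If the support is infinite, then $J^T\le2^J-1$ for large $J$, and Proposition 2(a) makes the rows independent. If it has $L$ points, the $2^T-2$ rows with support $\{1,2\}$ lie in the span of $L$ vectors, one for each Logit component. They are dependent once $2^T-2>L$. ∎

## 3. NUMERICAL ILLUSTRATION

Let $T^\ast$ be the smallest $T$ with $H>S$. It can be computed exactly from Eq. (3).

With $K=J$ and changing attributes, the condition is $J^T\ge2^J$, so $T^\ast=\lceil J/\log_2J\rceil$. With $K=J$ and constant attributes, it is $\binom{J+T-1}{T}\ge2^J$. Stirling's formula then gives $T^\ast/J\to c\approx0.294$, where $(1+c)\ln(1+c)-c\ln c=\ln2$.

With $K\ge3$ fixed and $J$ large, $T^\ast=K$ in both cases. At $T=K$, every admissible set is the support of a history, and each pair is the support of several. At $T<K$, we have $H\le J^{K-1}<\binom JK$. In a large universal set, the history must therefore be as long as the largest admissible consideration set.

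**Table 1. Choices per Individual, $T^\ast=R+1$, Required by Proposition 1**

| $J$ | $K$ | Admissible sets $S$ | Changing attributes | Constant attributes |
|---|---|---|---|---|
| 10 | 10 | 1,023 | 4 | 5 |
| 20 | 20 | 1,048,575 | 5 | 8 |
| 100 | 5 | $7.9\times10^{7}$ | 4 | 5 |
| 100 | 10 | $1.9\times10^{13}$ | 7 | 10 |
| 100 | 100 | $1.3\times10^{30}$ | 16 | 32 |

For the coefficients of a Logit model, the last two columns would read 2 and 3 in every row. The fourth row has the dimensions of the Monte Carlo experiment in Guevara (2026). The table also shows that changing attributes, which bias the curtailed estimator in that experiment, shorten the history that identification requires.

## 4. CONCLUSION

Under (A1) and (A2), and with enough cohorts, historical choices generically identify a Mixed Logit exactly when histories outnumber consideration sets. Three points delimit this result.

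First, it concerns generic designs and cohort-specific, full-support distributions of sets. Special designs can do better. For example, IIA holds between two alternatives with equal $z$. Sparsity of $\pi_g$, or a restriction tying it across cohorts, can also shorten the required history. Below the threshold, point identification must come from features of this kind.

Second, with constant attributes some condition on $F$ beyond infinite support is unavoidable. Let $\beta$ be scalar and uniform on $[-1,1]$, let $z_1\neq z_2$, and let $k_\pm$ be the Logit odds of 1 against 2 at $\beta=\pm1$. The function $\chi=p_1p_2(p_1-k_+p_2)(p_1-k_-p_2)$ vanishes at both endpoints for every $C$, where $p_j=0$ for $j\notin C$. Since $dp_j/d\beta=p_j\sum_l(z_j-z_l)p_l$, the derivative $d\chi/d\beta$ is a nonzero form of degree five in $p$ with mean zero. It gives a restriction at $T=5$ for every $J$.

Third, the result does not measure the width of the identified set below the threshold, or the precision and computational cost of estimation above it. These questions remain open, as do the thresholds for Probit, for regret models, and for Mixed Logit with no fixed coefficient.

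## Appendix

**Proof of Proposition 2**

The proof selects a minor by a matching, expands it in the scale of $z$, and removes its columns one at a time.

### 1. A Matching of Histories and Sets

**Lemma 1.** *There is a matching of size $\min(H,S)$ between histories and admissible sets that they fit. If $H>S$, it can be chosen so that $\{1,2\}$ is matched to a history $m$ with support $\{1,2\}$, and another history $\tilde m$ with that support is unmatched.*

*Proof.* Let $r_i$ be the number of histories with a given support of size $i$. Then $r_1=1$, $r_i\ge1$ for $i\le T$, and $r_i=0$ for $i>T$. Also, $H>S$ implies $r_2\ge2$: this always holds for $T\ge3$, while $T\le2$ and $r_2\le1$ give $H\le S$.

Match each admissible set of size at most $T$ to a history with exactly that support. If $T\ge K$, this proves the lemma. Otherwise there remain $H_0$ histories and $S_0$ sets, with $H_0-S_0=H-S$.

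When a remaining history with support of size $i$ fits a remaining set of size $k$, give the pair weight $\binom Ji/\binom ki$. The total weights at a history and at a set are, respectively,

$$\sum_{k=T+1}^K\binom{J-i}{k-i}\frac{\binom Ji}{\binom ki}=\sum_{k=T+1}^K\binom Jk=S_0,\qquad\sum_{i=1}^T(r_i-1)\binom Ji=H_0.$$

If $0<H_0\le S_0$, any $y$ remaining histories fit at least $yS_0/H_0\ge y$ remaining sets, so Hall's (1935) theorem matches all histories. If $H_0>S_0$, any $y\ge1$ remaining sets are fitted by at least $yH_0/S_0>y$ remaining histories. Hall's condition for the sets then survives the removal of $\tilde m$. ∎

Let $\Delta(x,z)$ be the minor on the matched rows and columns. For part (b), add row $\tilde m$ and column $u$. We must show that $\Delta\ne0$ almost everywhere.

### 2. Reduction to Power Series

Each entry of $\Delta$ is a sum of integrals of polynomials in Logit probabilities against finite signed measures with finite moments. For the derivative in part (b), one of these measures is obtained by differentiating the normal density.

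The $i$-th derivative in $t$ of an integrand at $(x,tz)$ is bounded by a constant times $\|\beta\|^i$. Thus $\Delta(x,tz)$ has a Taylor series at $t=0$, which need not converge. Its coefficients are analytic in $(x,z)$.

Moreover, $t\mapsto\Delta(x,tz)$ is real-analytic on $(0,\infty)$. To see this, put $a_{jb}=e^{x_{jb}^\top\alpha}$ and normalize a Logit denominator as $\sum_ja_{jb}e^{-t\tau_j}$, with all $\tau_j\ge0$ and some $\tau_j=0$. In the sector $|\mathrm{Im}\,t|<\kappa\,\mathrm{Re}\,t$, any term with negative real part has modulus at most $a_{jb}e^{-\pi/(2\kappa)}$. For small $\kappa$, the denominator is therefore bounded away from zero uniformly in $\beta$, and the integrals are holomorphic.

**It therefore suffices to find one design at which the Taylor series is nonzero.** Some coefficient is then nonzero for almost every $(x,z)$. For those designs, $\Delta(x,tz)$ has only countably many zeros $t>0$. By Fubini's theorem there is a $t>0$ with $\Delta(x,tz)\ne0$ for almost every $(x,z)$, and rescaling $z$ gives the claim.

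### 3. Setup and Definitions

Take $z_{jb}=\zeta_{jb}v$ with $\zeta_{jb}\in\mathbb R$ and $v\in\mathbb R^d$. Let $\eta=v^\top\beta$ and $\rho_i=E\eta^i$. For almost every $v$, one of the following holds:

- (i) all $T_b=1$, and $\eta$ has infinite support;
- (ii) $\eta$ is normal, with mean $\mu_0$ and variance $\sigma^2>0$;
- (iii) there is no $c$ with $\rho_i=O((i!)^c)$.

Under (A2′), case (i) holds because almost every $v$ separates the points of a countably infinite subset of the support. Under (A2) with no lognormal component, case (ii) holds.

If component 1 is lognormal and $v_1\ne0$, consider the event that $\xi_1\in[\tau,\tau+1]$ and all other $|\xi_l|\le1$. For large $\tau$ it has probability at least $e^{-c_0\tau^2}$, for some constant $c_0>0$, and $|\eta|\ge e^{\tau/2}$ on it. Taking $\tau=i/(4c_0)$ gives $\rho_i\ge e^{i^2/(16c_0)}$ for large even $i$. So case (iii) holds.

Fix the attributes $x_{1b},x_{2b}$ so that $a_{1b}\ne a_{2b}$ for every $b$. Fix all the $\zeta_{jb}$ so that they are linearly independent over the countable field generated by these $a_{1b},a_{2b}$. Both conditions hold for almost every choice.

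Treat the $a_{jb}$ with $j\ge3$ as indeterminates, and let $\mathbb R(a)$ be their field of rational functions. Since $\alpha\ne0$, they can take any positive values. It is thus enough to show that the Taylor series $\hat\Delta\in\mathbb R(a)[[t]]$ is nonzero.

On power series in $t$ and $s$, define the formal expectation $\mathcal E$ term by term, by $\mathcal E[t^cs^i]=\rho_it^{c+i}$. The Taylor series of Eq. (2) is

$$\hat Q(m\mid C)=c_m\,\mathcal E\Big[\prod_{b}\prod_{j\in C}p_{jb}(s)^{m_{jb}}\Big],\qquad p_{jb}(s)=\frac{a_{jb}E_{jb}}{\sum_{l\in C}a_{lb}E_{lb}},\qquad E_{jb}=e^{s\zeta_{jb}}.\tag{6}$$

The denominators of its coefficients are products of the polynomials $W_b(C)=\sum_{j\in C}a_{jb}$.

For $C\not\subseteq\{1,2\}$, let $\mathcal O_C$ be the ring of rational functions whose reduced denominators are divisible by none of the $W_b(C)$. The numbers $0$, $a_{1b}$, $a_{2b}$ and $a_{1b}+a_{2b}$ are distinct, so no $W_{b'}(C')$ with $C'\ne C$ is proportional to $W_b(C)$. Hence **the entries of every column other than $C$ lie in $\mathcal O_C[[t]]$**. This includes $u$, whose series has real coefficients.

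### 4. Each Column Is Independent of the Others

**Lemma 2.** *Let $|C|\ge2$ and $C\not\subseteq\{1,2\}$. The series $\hat Q(m\mid C)$, over the histories that fit $C$, are linearly independent over $\mathcal O_C[[t]]$.*

*Proof.* Let $\Phi$ be a polynomial in variables $P_{jb}$, $j\in C$, with coefficients in $\mathcal O_C[[t]]$, homogeneous of degree $n_b\le T_b$ in the variables of each spell. We prove by induction on $\sum_bn_b$ that

$$\mathcal E[\Phi(p(s))]=0\quad\Longrightarrow\quad\Phi=0.\tag{7}$$

This is trivial in degree zero. Otherwise choose a spell $b$ with $n:=n_b\ge1$ and an alternative $k\in C\setminus\{1,2\}$.

*Step 1: Taking residues.* Let $\mathbb K$ be the field generated over $\mathbb R$ by all indeterminates except $a_{kb}$. Put

$$w=W_b(C),\qquad\gamma(s)=\sum_{j\in C\setminus\{k\}}a_{jb}\,(E_{jb}/E_{kb}-1).$$

Then $\mathbb R(a)=\mathbb K(w)$ and $p_{jb}(s)=a_{jb}(E_{jb}/E_{kb})/(w+\gamma(s))$. We have $\gamma(0)=0$. By the choice of $\zeta$, also $\gamma'(0)=\sum_{j\ne k}a_{jb}(\zeta_{jb}-\zeta_{kb})\ne0$.

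Elements of $\mathcal O_C$ have no pole at $w=0$. Expanding them there gives

$$\Phi(p(s))=\frac{\Gamma(w,t,s)}{(w+\gamma(s))^{n}},\qquad\Gamma\in\mathbb K[[w,t,s]],$$

where the quotient is read in $\mathbb K((w))[[t,s]]$.

Multiply by any $\psi\in\mathbb K[[w]]$ and take the coefficient of $w^{-1}$. Both operations commute with $\mathcal E$. The coefficient of $w^{-1}$ in $w^l(w+\gamma)^{-n}$ is $\binom l{n-1}(-\gamma)^{l-n+1}$, read as zero for $l<n-1$. The hypothesis of Eq. (7) therefore gives

$$\mathcal E\Big[\partial_w^{\,n-1}(\psi\Gamma)\big|_{w=-\gamma(s)}\Big]=0.$$

Since $\gamma'(0)\ne0$, the series $f(s)=\psi(-\gamma(s))$ ranges over all of $\mathbb K[[s]]$. By the product and chain rules,

$$\sum_{h=0}^{n-1}\mathcal E\big[A_h\,f^{(h)}\big]=0\quad\text{for all }f\in\mathbb K[[s]],\tag{8}$$

where the $A_h\in\mathbb K[[t,s]]$ do not depend on $f$, and

$$A_{n-1}=(-\gamma')^{1-n}\,\Gamma(-\gamma(s),t,s).\tag{9}$$

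Let $\mathbb L\subset\mathbb K((s))$ be the field generated over $\mathbb K$ by the $E_{jb'}$, for $j\in C$ and all spells $b'$. It contains $\gamma$ and is closed under $d/ds$. So the coefficient of each power of $t$ in each $A_h$ lies in $\mathbb L$.

Distinct functions $s^ie^{\lambda s}$ are linearly independent over $\mathbb R$, and hence, as power series, over $\mathbb K$. Since the $\zeta_{jb'}$ are linearly independent over $\mathbb Q$, it follows that $s$ and the $E_{jb'}$ are algebraically independent over $\mathbb K$.

*Step 2: $A_{n-1}=0$.* We first record a fact that holds when $\eta$ has infinite support:

$$A\in\mathbb K[[t,s]]\ \text{ and }\ \mathcal E[As^l]=0\text{ for all }l\ge0\quad\Longrightarrow\quad A=0.\tag{10}$$

Indeed, if $\sum_{i\le\lambda}g_it^{\lambda-i}s^i$ were the lowest nonzero homogeneous part of $A$, then $\sum_ig_i\rho_{i+l}=0$ for all $l$. This is impossible because the matrix $(\rho_{i+l})_{0\le i,l\le\lambda}$ is positive definite.

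In case (i), $n=1$, and Eqs. (8) and (10) give $A_0=0$.

In case (ii), the recursion $\rho_{l+1}=\mu_0\rho_l+l\sigma^2\rho_{l-1}$ gives the integration by parts formula

$$\mathcal E[Af']=\mathcal E[(\mathcal DA)f],\qquad\mathcal DA=\frac{s-\mu_0t}{\sigma^2t^2}A-\partial_sA,$$

where finitely many negative powers of $t$ are allowed. After clearing those powers, Eqs. (8) and (10) give $\sum_h\mathcal D^hA_h=0$. The left side is a polynomial in $s$ with coefficients in $\mathbb L((t))$, and its coefficient of $s^{n-1}$ is $A_{n-1}/(\sigma t)^{2n-2}$. Since $s$ is transcendental over $\mathbb L$, comparing each power of $t$ gives $A_{n-1}=0$.

In case (iii), suppose that some $A_h\ne0$. Let $\lambda$ be the least value of $c+i-h$ among the terms $t^cs^i$ that occur in any $A_h$. Take $f=s^l$ in Eq. (8) and extract the coefficient of $t^{l+\lambda}$. This gives a finite relation

$$\sum_{h,i}g_{hi}\;l(l-1)\cdots(l-h+1)\,\rho_{l+i-h}=0\qquad(l\ge n),$$

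with $g_{hi}\in\mathbb K$ independent of $l$ and not all zero. Applying an $\mathbb R$-linear functional, we may take them real.

Falling factorials are linearly independent. Grouping by $i-h$ therefore yields a nontrivial linear recurrence for $\rho_l$ with polynomial coefficients. For large $l$, it bounds $|\rho_l|$ by a fixed power of $l$ times $\max_{i<l}|\rho_i|$. Hence $\rho_l=O((l!)^c)$ for some $c$, a contradiction.

*Step 3: Lowering the degree.* By Eq. (9), $\Gamma(-\gamma(s),t,s)=0$. Let $\Phi_c$ be the coefficient of $t^c$ in $\Phi$. It is polynomial in $P$ and rational in $a_{kb}$ over $\mathbb K$. By homogeneity in each spell, it vanishes under the substitution

$$a_{kb}=-\sum_{j\ne k}a_{jb}\frac{E_{jb}}{E_{kb}},\qquad P_{jb'}=a_{jb'}E_{jb'}\ \text{ for }(j,b')\ne(k,b),\qquad P_{kb}=-\sum_{j\ne k}P_{jb}.$$

The values given to $a_{kb}$ and to the $P_{jb'}$ with $(j,b')\ne(k,b)$ generate $\mathbb L$ over $\mathbb K$, because $E_{kb}=P_{kb}/a_{kb}$. There are $|C|B$ of them, which is the transcendence degree of $\mathbb L$. They are therefore algebraically independent.

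Thus each $\Phi_c$ vanishes identically on the hyperplane $\sum_jP_{jb}=0$. Dividing by this monic linear polynomial gives $\Phi=(\sum_jP_{jb})\tilde\Phi$, where $\tilde\Phi$ has coefficients in $\mathcal O_C[[t]]$ and lower degree. Since $\sum_jp_{jb}(s)=1$, we have $\mathcal E[\tilde\Phi(p(s))]=0$. By induction $\tilde\Phi=0$. ∎

### 5. The Set $\{1,2\}$

For part (b), we need that, for almost every $v$ and almost every choice of $(x_{1b},x_{2b},\zeta)$,

$$\hat u(m)\,\hat Q(\tilde m\mid\{1,2\})-\hat u(\tilde m)\,\hat Q(m\mid\{1,2\})\ne0.\tag{11}$$

Let $\ell_m(s)$ be the Logit probability of $m$ on $\{1,2\}$ with utilities $x_{jb}^\top\alpha+s\zeta_{jb}$.

Suppose first that $\tilde\alpha\ne\alpha$, or that the $\alpha$-component $\delta_\alpha$ of $\delta$ is nonzero. The ratio $\ell_m(0)/\ell_{\tilde m}(0)$ is a constant times $e^{y^\top\alpha}$, where $y=\sum_b(m_{1b}-\tilde m_{1b})(x_{1b}-x_{2b})$. The constant term of Eq. (11) vanishes only if $y^\top(\tilde\alpha-\alpha)=0$ or $y^\top\delta_\alpha=0$, respectively. This is a null set.

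Otherwise, let $\nu=\tilde F-F$, or let $\nu$ be the derivative of $F$ in direction $\delta$. It has total mass zero and some nonzero moment. In the derivative case, this holds because $(\mu,\Sigma)$ is a smooth function of the moments.

Let $i\ge1$ be the lowest order of a nonzero moment. For almost every $v$, $\nu_i=\int(v^\top\beta)^i\,d\nu\ne0$. Subtracting $Q_\theta(\cdot\mid\{1,2\})$ from $u$ does not change Eq. (11), so in both cases its coefficient of $t^i$ is

$$\frac{\nu_i}{i!}\,\ell_m(0)\,\ell_{\tilde m}(0)\left[\frac{\ell_m^{(i)}(0)}{\ell_m(0)}-\frac{\ell_{\tilde m}^{(i)}(0)}{\ell_{\tilde m}(0)}\right].$$

As all $a_{1b}/a_{2b}\to0$, the bracket tends to

$$\Big(\sum_bm_{1b}(\zeta_{1b}-\zeta_{2b})\Big)^i-\Big(\sum_b\tilde m_{1b}(\zeta_{1b}-\zeta_{2b})\Big)^i.$$

This is a nonzero polynomial in $\zeta$, because $(m_{1b})_b$ and $(\tilde m_{1b})_b$ are distinct nonnegative vectors. The bracket is analytic in $(x,\zeta)$, so it is nonzero almost everywhere. We can therefore impose Eq. (11) together with the conditions of Part 3.

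### 6. Completion of the Proof

Suppose that $\hat\Delta=0$. Take a column $C$ with $|C|\ge2$ and $C\ne\{1,2\}$, and expand the determinant along it. The cofactors lie in $\mathcal O_C[[t]]$. By Lemma 2, the cofactor of every history that fits $C$ is zero. The determinant therefore remains zero when column $C$ is replaced by the unit vector of its matched history.

Unit vectors have constant entries, so this step can be repeated for every such column. The columns of singletons are already the unit vectors of their matched histories.

In part (a), the resulting determinant is $\pm1$ if $\{1,2\}$ is unmatched. If $\{1,2\}$ is matched to $m$, it is $\pm\hat Q(m\mid\{1,2\})$, which has a nonzero constant term. In part (b), it is, up to sign, the series in Eq. (11). In each case it is nonzero, a contradiction.

Hence $\hat\Delta\ne0$, and Proposition 2 follows from Part 2. ∎

## REFERENCES

Abaluck, J. and Adams-Prassl, A. (2021). What do consumers consider before they choose? Identification from asymmetric demand responses. *Quarterly Journal of Economics* 136.

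Aguiar, V. H. and Kashaev, N. (2025). Identification and estimation of discrete choice models with unobserved choice sets. *Journal of Business & Economic Statistics* 43. arXiv:1907.04853.

Barseghyan, L., Coughlin, M., Molinari, F. and Teitelbaum, J. C. (2021). Heterogeneous choice sets and preferences. *Econometrica* 89.

Birch, M. W. (1964). A new proof of the Pearson–Fisher theorem. *Annals of Mathematical Statistics* 35.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

Chamberlain, G. (1980). Analysis of covariance with qualitative data. *Review of Economic Studies* 47.

Chib, S. and Shimizu, K. (2025). Scalable estimation of multinomial response models with random consideration sets. arXiv:2308.12470.

Crawford, G. S., Griffith, R. and Iaria, A. (2021). A survey of preference estimation with unobserved choice set heterogeneity. *Journal of Econometrics* 222. Correction by the authors, July 2022.

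Guevara, C. A. (2026). Consistent estimation in logit models using historical choices as practical consideration set. arXiv:2606.06638.

Guevara, C. A. and Ben-Akiva, M. (2013). Sampling of alternatives in Logit Mixture models. *Transportation Research Part B* 58.

Hall, P. (1935). On representatives of subsets. *Journal of the London Mathematical Society* 10.

Kops, C., Manzini, P., Mariotti, M. and Pasichnichenko, I. (2026). Identifying behavioral types. arXiv:2602.10756.

Manski, C. F. (1977). The structure of random utility models. *Theory and Decision* 8.

McFadden, D. (1978). Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*. North-Holland.

McFadden, D. and Train, K. (2000). Mixed MNL models for discrete response. *Journal of Applied Econometrics* 15.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science* 12.
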